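# An Exact Duality between Message Passing and Fractional Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) and the tree distance, which measures how far two graphs are from being fractionally isomorphic, induce the same topology on dense graphs. The known proof uses compactness and relates no numerical values. We show that an identity underlies this equivalence. For non-expansive MPNNs with skew-symmetric weights and a virtual node, the largest squared output gap that a network of unit cost achieves on two graphs *equals* their tree distance, with the cut norm replaced by its semidefinite relaxation. Hence, for every pair of unlabeled graphs at distance $\delta$, separation with constant margin takes total weight $\Theta(\delta^{-1})$ and depth $\Theta(\delta^{-2})$ in this class. We also determine the cost of every target function: it equals the target's sensitivity to approximate fractional automorphisms. This gives an approximation rate that depends on neither the number nor the size of the graphs. Both identities hold at every edge density, with node signals, and for sum and mean aggregation. As an application, we characterize the tree distance by tree homomorphism densities in this generality.

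## 1 Introduction

An MPNN can tell two graphs apart only if the 1-dimensional Weisfeiler–Leman test (1-WL) does [16, 26], that is, only if the graphs are not fractionally isomorphic [23]. Böker, Levie, Huang, Villar, and Morris [5] made this statement robust. They proved that two graphons have similar outputs under all MPNNs of bounded depth and Lipschitz constant if and only if they are close in the tree distance of Böker [4].

Their theorem identifies a topology. It does not say how large a network must be to separate two given graphs or to compute a given function. Moreover, it normalizes sums by the order of the graph, so that all large sparse graphs resemble the empty graph. Quantitative equivalences, mean aggregation, and a tree distance for graphs with signals are listed as open problems in [5]. Relating MPNNs to a graph metric in a bi-Lipschitz way is one of the challenges posed in [17].

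**Present work.** We show that the tree distance and the weights of a network are dual in the sense of convex optimization. We use residual MPNNs whose layers are 1-Lipschitz and whose message weights are skew-symmetric. Roughly, the *cost* of such a network is the sum of the norms of its weight matrices, each multiplied by the squared size of the features on which it acts.

**Theorem 1 (informal).** *The following hold for graphs and graphons of any size and density.*

1. *The tree distance of $G$ and $H$ equals the largest squared output gap achieved by a network of unit cost with a virtual node.*
2. *If $G$ and $H$ carry no signals and have tree distance $\delta$, then such a network with bounded features needs total weight $\Theta(\delta^{-1})$ and depth $\Theta(\delta^{-2})$ to separate them with margin one.*
3. *The least cost of computing a target $F$ equals the least $R$ such that, for every $\varepsilon$, every $\varepsilon$-approximate fractional automorphism changes $F$ by at most $R\varepsilon$ in mean square.*

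These statements hold for each individual input, and all constants are absolute. The formal versions are Theorems 4, 5, and 6. Skew-symmetry does not limit expressivity, since these networks simulate general non-expansive GraphConv networks at a cost linear in the depth (Proposition 3). Some change to the model of [5] is unavoidable, because its Lipschitz constant is not polynomially related to the tree distance (Proposition 7).

*In short, approximate fractional isomorphisms are the only obstruction to message passing at a given cost.*

### 1.1 Related work and motivation

**Metrics for MPNNs.** Grohe [12] proposed to compare graphs by minimizing $\|AX-XB\|$ over doubly stochastic matrices $X$. Building on Grebík and Rocha [11], Böker [4] showed that a normalized version is topologically equivalent to tree homomorphism densities. MPNNs are Lipschitz in several transport metrics [6, 7] and in the cut distance [15]. The transport metrics of [5] were extended to attributed graphs in [19] and to sparse graphs in [2]. In [2, 5, 19], the passage from networks back to the metric is qualitative. FSW-GNN [22] is a single network that is bi-Lipschitz on graphs of bounded order. Our network depends on the pair of graphs, but the order is unrestricted and the relation is an equality.

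**Non-expansive layers and over-squashing.** Skew-symmetric weights were proposed for stable deep networks in [13] and for graphs in [10]. Our layer is an Euler step of the unitary convolution of [14], followed by a node-wise map. Lower bounds on weights and depth from graph bottlenecks appear in [8]. We obtain a family of lower bounds that is always tight. Describing a network class by the least norm needed to represent a function follows the viewpoint of [18] for shallow networks.

**The adversary bound.** Quantum query complexity is characterized by a semidefinite program [20]. Yolcu [27] and Belovs and Yolcu [3] turn a feasible solution into an algorithm by treating it as a *catalyst*, an auxiliary state that each step returns unchanged and that can be omitted at a small error. We borrow this idea. To apply it to nonlinear message passing, we obtain the catalyst from Kantorovich duality and replace unitary maps by Kirszbraun extensions.

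## 2 Background

**Analysis.** We write $|\cdot|$ for the Euclidean norm of a vector and $\|B\|$ for the spectral norm of a matrix. Probability spaces are standard Borel, and functions are measurable. Operators act on each coordinate of a vector-valued function and matrices act at each point, so the two commute.

A *Markov operator* $S\colon L^2(Y,\nu)\to L^2(X,\mu)$ is a positivity-preserving operator with $S1=1$ and $S^*1=1$. Markov operators correspond to couplings $\gamma_S$ of $\mu$ and $\nu$ through $\langle f,Sg\rangle=\int\langle f(x),g(y)\rangle\,d\gamma_S$. For an operator $A$, let

$$\|A\|_{\mathsf g}=\sup\{\langle f,Ag\rangle : d\in\mathbb N,\ f,g \text{ take values in the unit ball of }\mathbb R^d\}.$$

This is the semidefinite relaxation of the cut norm $\|A\|_\square$, the supremum of $|\langle f,Ag\rangle|$ over $[0,1]$-valued $f,g$. Grothendieck's inequality gives $\|A\|_\square\le\|A\|_{\mathsf g}\le 8\|A\|_\square$; see [1].

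**Graphs as operators.** An *aggregator* is a self-adjoint operator that is a contraction on $L^2$ and on $L^\infty$. It is then also a contraction on vector-valued functions. An *operator graph* $G=(X,\mu,T_1,\dots,T_m,\ell)$ consists of a probability space, $m\geq1$ aggregators, and a *signal* $\ell$ with values in the unit ball of $\mathbb R^p$. The case $p=0$ means that there is no signal. Examples include the following.

- A graphon with its integral operator. This is the setting of [5].
- A graph of maximum degree at most $d$, with the uniform measure and the adjacency matrix divided by $d$. This is sum aggregation.
- Any graph without isolated vertices, with the random-walk matrix and $\mu$ proportional to the degrees. This is mean aggregation with degree-weighted pooling.
- A data set or a discrete distribution of such graphs, viewed as a weighted disjoint union.

A *virtual node* is the additional aggregator $J$ that replaces a function by its mean on each graph.

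**The tree distance.** Let $H=(Y,\nu,T'_1,\dots,T'_m,\ell')$ be a second operator graph. The *defect* of a Markov operator $S$ and the *tree distance* are

$$D(S)=\max\Big\{\int|\ell(x)-\ell'(y)|^2\,d\gamma_S,\ \max_i\|T_iS-ST_i'\|_{\mathsf g}\Big\},\qquad \delta(G,H)=\inf_S D(S).$$

Always $\delta\le4$. For graphons without signals, the tree distance $\delta^{\mathcal T}_\square$ of [4, 5] satisfies $\delta^{\mathcal T}_\square\le\delta\le8\delta^{\mathcal T}_\square$.

**Message-passing graph neural networks.** An MPNN with $L$ layers is given by bounded Lipschitz maps $\varphi_0,\dots,\varphi_L$ between Euclidean spaces. It computes

$$h^{(0)}=\varphi_0(\ell),\qquad h^{(t)}=\varphi_t\big(h^{(t-1)},T_1h^{(t-1)},\dots,T_mh^{(t-1)}\big),\qquad h_G=\int h^{(L)}d\mu .$$

It is an *$(L,\Lambda)$-MPNN* if it has at most $L$ layers and every $\varphi_t$ is $\Lambda$-Lipschitz and bounded by $\Lambda$. As in [5], the width is unrestricted. We call $|h_G-h_H|$ the *gap*.

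## 3 Non-expansive networks and sensitivity

A *skew MPNN* has layers

$$h^{(t)}=\varphi_t\Big(h^{(t-1)}+\sum_{i=1}^mB_{t,i}T_ih^{(t-1)}\Big),\qquad B_{t,i}^\top=-B_{t,i},\qquad \operatorname{Lip}(\varphi_t)\le(1+4\beta_t^2)^{-1/2},$$

where $\beta_t=\sum_i\|B_{t,i}\|$. The operator $\sum_iB_{t,i}T_i$ is skew-adjoint. Hence each layer is non-expansive on $L^2$, and it would remain so for aggregators of norm two.

The *step size* is $\beta=\max_t\beta_t$, and the *total weight* is $\sum_t\beta_t$. With $|B|=(B^\top B)^{1/2}$, we define

$$\operatorname{cost}=\operatorname{Lip}(\varphi_0)^2+2\sum_{t,i}r_{t,i},\qquad r_{t,i}=\sup\{\langle z,|B_{t,i}|z\rangle : z\in\operatorname{range}\varphi_{t-1}\}.$$

If all $\varphi_t$ map into the unit ball, then $r_{t,i}\le\|B_{t,i}\|$. To *rescale* a network by $c>0$, replace $\varphi_0$ by $c\varphi_0$ and $\varphi_t$ by $c\varphi_t(\cdot/c)$. This multiplies the features by $c$ and the cost by $c^2$.

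For a bounded target $F\colon X\to\mathbb R^n$ and a Markov operator $S$ from $G$ to itself, let

$$E_S(F)=\int|F(x)-F(y)|^2\,d\gamma_S .$$

The *sensitivity* $\operatorname{sens}(F)$ is the least $R\geq0$ such that $E_S(F)\le R\,D(S)$ for all $S$, and it is $\infty$ if no such $R$ exists. This definition does not refer to networks, yet it bounds their cost from below.

**Lemma 2.** *Every skew MPNN satisfies $\operatorname{sens}(h^{(L)})\le(1+4\beta)\operatorname{cost}$.*

Over-squashing is a special case. Take two equally weighted copies of a graph with mean aggregation. Suppose that their signals agree on a vertex set $U$, while their targets differ by at least one throughout $U$. Let $\sigma$ exchange the copies, and put $S=I-1_U(I-\sigma)$. Then $E_S(\ell)=0$ and $E_S(F)\ge\mu(U)$. Moreover,

$$TS-ST=(1_UT1_{U^c}-1_{U^c}T1_U)(I-\sigma),$$

so $D(S)\le4\langle1_U,T1_{U^c}\rangle$. Thus $\operatorname{sens}(F)\ge\operatorname{vol}(U)/(4|\partial U|)$, where $\partial U$ is the set of edges leaving $U$.

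Sensitivity also constrains other architectures.

**Proposition 3.**

*(a) Every $(L,\Lambda)$-MPNN has output sensitivity bounded in terms of $L$, $\Lambda$, and $m$.*

*(b) Let $m=1$, and consider GraphConv layers $h\mapsto\varphi_t(A_th+B_tTh)$ with arbitrary matrices satisfying $\|A_t\pm2B_t\|\le1$. If $\varphi_1,\dots,\varphi_L$ are 1-Lipschitz and $\varphi_0,\dots,\varphi_L$ map into the unit ball, then $\operatorname{sens}(h^{(L)})\le\operatorname{Lip}(\varphi_0)^2+4L$.*

The matrix condition in (b) says precisely that the linear step is non-expansive for every self-adjoint $T$ of norm at most two.

## 4 Duality for message-passing graph neural networks

Our first main result is the converse of Lemma 2.

**Theorem 4.** *Let $F$ be a bounded target on an operator graph with $m$ aggregators. Then*

$$\operatorname{sens}(F)=\lim_{\varepsilon\to0}\ \inf\{\operatorname{cost}(N): N\text{ a skew MPNN with }\beta\le\varepsilon\text{ and }\|h^{(L)}-F\|_2\le\varepsilon\}.$$

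*Moreover, let $0<R<\infty$ and $\operatorname{sens}(F)\le R$. For every $L\ge1$, some skew MPNN with $L$ layers and cost at most $8R$ satisfies*

$$\|h^{(L)}-F\|_2\le4\sqrt{mR}\,L^{-1/4}.$$

The operator graph may be a whole distribution of graphs, so this is a universal approximation theorem with an explicit rate. Together with Proposition 3, it shows that skew MPNNs simulate the other architectures considered there.

The proof has three steps. First, convex duality provides an auxiliary feature $k$ such that one skew step moves any two nodes apart by an amount that accounts for the difference of their targets. Second, Kirszbraun's theorem provides a 1-Lipschitz update that restores $k$ and stores the gained distance in an output channel. Third, the network need not compute $k$ at all. Since it is non-expansive, starting without $k$ changes the output by at most the size of $k$, and a small multiple of $k$ suffices if the network is deep enough.

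We now compare two operator graphs $G$ and $H$ with one aggregator each. Networks may use a virtual node $T_2=J$. In the next two theorems, the terms $r_{t,2}$ are omitted from the cost.

**Theorem 5.** *For $\beta>0$, let $d_\beta(G,H)$ be the supremum of the gap over all skew MPNNs with a virtual node, cost at most one, and step size at most $\beta$. Then*

$$\delta(G,H)\le d_\beta(G,H)^2\le(1+4\beta)\,\delta(G,H).$$

*In particular, $\lim_{\beta\to0}d_\beta(G,H)=\sqrt{\delta(G,H)}$.*

Thus $\sqrt\delta$ is a pseudometric, and it is exactly the one that these networks induce. The next result expresses this in terms of depth and weight norms.

**Theorem 6.** *Let $\delta=\delta(G,H)>0$.*

*(a) Suppose there are no signals. Call a skew MPNN with a virtual node* separating *if $\beta\le1$, all $\varphi_t$ map into the unit ball, and the gap is at least one. Every separating network has total weight at least $1/(10\delta)$ and depth at least $1/(200\delta^2)$. Some separating network has total weight at most $900/\delta$ and depth $O(\delta^{-2})$.*

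*(b) With or without signals, some skew MPNN without a virtual node has gap at least $\delta/450$, depth $O(\delta^{-2})$, cost at most $4/\delta$, all $\varphi_t$ bounded by $1+2/\sqrt\delta$, and final features in the unit ball.*

The gap in (b) cannot be improved beyond a constant factor, so (a) needs the virtual node. Indeed, let $G$ be edgeless, let $H$ be a matching that covers an $\varepsilon$-fraction of the vertices, and use sum aggregation. Testing with $f=g=1$ gives $\delta\ge\varepsilon$. Without a virtual node, all isolated vertices receive the same feature, so final features in the unit ball give a gap of at most $2\varepsilon$.

The networks in [5] have layers $h\mapsto\varphi_t(Th)$ and a readout $\psi$ applied after pooling. Their Lipschitz constant is defined by $C_0=0$, $C_t=\operatorname{Lip}(\varphi_t)(\|h^{(t-1)}\|_\infty+C_{t-1})$, and $C=\operatorname{Lip}(\psi)(\|h^{(L)}\|_\infty+C_L)$. No polynomial analog of our results holds for this parameter.

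**Proposition 7.** *For even $n\ge4$, there are graphs $G,H$ of order $2n$ whose graphons satisfy $\delta(G,H)=\Omega(n^{-4})$, while every network as in [5], of any depth, has gap at most $2Cn^{-n/2}$.*

## 5 Tree densities for sparse graphs with signals

Fix $p$, and let $m=1$. The *tree functions* are the expressions built from the constant $1$ and the coordinates of $\ell$ by taking products and applying $T$. They take values in $[-1,1]$. Each corresponds to a rooted tree whose vertices carry monomials in the signal. For a tree function $u$, let $t(u,G)=\int u\,d\mu$. For graphons without signals, these are the usual tree homomorphism densities.

**Theorem 8.** *For sequences $(G_n)$ and $(H_n)$ of operator graphs, the following are equivalent.*

1. $\delta(G_n,H_n)\to0$.
2. *For all $L$ and $\Lambda$, the gap tends to zero uniformly over all $(L,\Lambda)$-MPNNs.*
3. *$t(u,G_n)-t(u,H_n)\to0$ for every tree function $u$.*

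This extends the corresponding equivalences of [4, 5] to signals, mean aggregation, and sparse graphs. Theorem 6(b) takes the place of the compactness of the graphon space. We also obtain a regularity lemma without any density assumption.

**Corollary 9.** *For every $\varepsilon>0$, there is an $n$ such that, under mean aggregation, every finite graph with a signal is within tree distance $\varepsilon$ of one with at most $n$ vertices.*

## 6 Conclusion

We determined the distance that skew MPNNs induce and the cost at which they compute any given function. Both are described exactly by approximate fractional isomorphisms, at every density.

Our update functions are arbitrary Lipschitz maps, and we do not bound their width or parameter count. For the general layers of Proposition 3(b), we do not determine the optimal depth. Theorem 8 gives no rate for tree densities. Finally, our proofs need linear aggregators, so max aggregation and attention remain open.

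## A Additional background

We use four standard results.

**Compactness** [9, Chapter 13]. The Markov operators between two probability spaces form a convex set that is compact in the weak operator topology.

**The Kneser–Fan minimax theorem** [21]. Let $K$ be compact and convex, and let $\mathcal C$ be convex. If $f\colon K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_{\mathcal C}f=\sup_{\mathcal C}\min_Kf$.

**Kantorovich duality** [25, Theorem 5.10]. Let $C$ be a continuous cost on a product of compact metric probability spaces. The least value of $\int C\,d\gamma$ over couplings equals $\int a+\int b$ for some continuous $a,b$ with $a(x)=\min_y(C(x,y)-b(y))$ and $b(y)=\min_x(C(x,y)-a(x))$. In particular, the oscillations of $a$ and $b$ are at most that of $C$.

**Kirszbraun's theorem** [24]. A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.

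## B Proofs

### B.1 Sensitivity of message-passing graph neural networks

Fix a Markov operator $S$ from $G$ to itself. Write $E=E_S$, $D=D(S)$, and $D_i=\|T_iS-ST_i\|_{\mathsf g}$. The symmetric, positive semidefinite bilinear form associated with $E$ is

$$E(u,v)=2\langle u,v\rangle-\langle u,Sv\rangle-\langle v,Su\rangle .$$

We have $E(u,Bv)=E(B^\top u,v)$ for matrices $B$, and $E(\varphi(u))\le\operatorname{Lip}(\varphi)^2E(u)$.

**Lemma 10.** *For bounded $u,v$ and $T=T_i$,*

$$|E(Tu,v)-E(u,Tv)|\le2D_i\|u\|_\infty\|v\|_\infty,\tag{1}$$

$$E(Tu)\le2E(u)+8D_i\|u\|_\infty^2.\tag{2}$$

*Proof.* Since $T$ is self-adjoint,

$$E(Tu,v)-E(u,Tv)=\langle v,(TS-ST)u\rangle-\langle u,(TS-ST)v\rangle,$$

which gives (1). Put $e_j=E(T^ju)$ and $c=2D_i\|u\|_\infty^2$. For $j\ge1$, (1) and the Cauchy–Schwarz inequality give

$$e_j\le E(T^{j-1}u,T^{j+1}u)+c\le e_{j-1}+\tfrac14e_{j+1}+c.$$

Hence $x_j=e_{j+1}-2e_j-4c$ satisfies $x_j\ge2x_{j-1}$. The sequence $(x_j)$ is bounded, so $x_0\le0$. This is (2). ∎

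*Proof of Lemma 2.* Consider layer $t$, and abbreviate $h=h^{(t-1)}$, $B_i=B_{t,i}$, and $r_i=r_{t,i}$. Since $B_i$ is normal, $B_i=|B_i|^{1/2}U|B_i|^{1/2}$ for a contraction $U$. Put $u=|B_i|^{1/2}h$ and $v=Uu$, so that $|u|^2,|v|^2\le r_i$. By skew-symmetry and (1),

$$2E(h,B_iT_ih)=E(h,T_iB_ih)-E(T_ih,B_ih)=E(u,T_iv)-E(T_iu,v)\le2D_ir_i .$$

Next, $|B_ih|^2\le\|B_i\|r_i$. Omitting indices with $B_i=0$, convexity and (2) give

$$E\Big(\sum_iB_iT_ih\Big)\le\beta_t\sum_i\frac{E(T_iB_ih)}{\|B_i\|}\le2\beta_t^2E(h)+8\beta_t\sum_iD_ir_i .$$

Therefore $E_t=E(h^{(t)})$ satisfies

$$E_t\le\frac{(1+2\beta_t^2)E_{t-1}+2(1+4\beta_t)\sum_iD_ir_{t,i}}{1+4\beta_t^2},\qquad E_0\le\operatorname{Lip}(\varphi_0)^2E(\ell).\tag{3}$$

In particular, $E_t\le E_{t-1}+2(1+4\beta)\sum_iD_ir_{t,i}$. Summing over $t$ proves the lemma. ∎

*Proof of Proposition 3.* For (a), we have $E_0\le\Lambda^2D$, and (2) gives $E_t\le\Lambda^2((1+2m)E_{t-1}+8m\Lambda^2D)$.

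For (b), let $\tilde T=T/2$ and $Q_\pm(w)=E(w)\pm E(w,\tilde Tw)$. If $|w|\le1$, then $E(\tilde Tw)\le E(w)+2D$ by (2), and so $Q_\pm(w)\ge-D$. For a matrix $P$ with $\|P\|\le1$, put $P'=(I-P^\top P)^{1/2}$. If $|h|\le1$, then

$$Q_\pm(Ph)=Q_\pm(h)-Q_\pm(P'h)\le Q_\pm(h)+D.$$

Let $u=(A+2B)h$ and $v=(A-2B)h$, so that $Ah+BTh=\frac{u+v}2+\tilde T\frac{u-v}2$. Using (1) in the second step,

$$\begin{aligned}E(Ah+BTh)&\le E\big(\tfrac{u+v}2\big)+E\big(\tfrac{u-v}2\big)+2D+\tfrac12E\big(u+v,\tilde T(u-v)\big)\\&\le\tfrac12Q_+(u)+\tfrac12Q_-(v)+\tfrac52D\\&\le E(h)+\tfrac72D.\end{aligned}$$

Summing over the layers proves (b). ∎

### B.2 Dual certificates

A *test kernel* for $G$ and $H$ is a function

$$c(x,y)=\theta_0|\ell(x)-\ell'(y)|^2+\sum_{i=1}^m\Big(\langle T_if_i(x),g_i(y)\rangle-\langle f_i(x),T_i'g_i(y)\rangle\Big).$$

Here $\theta_0,\dots,\theta_m\ge0$ sum to one, and $f_i\colon X\to\mathbb R^{d_i}$ and $g_i\colon Y\to\mathbb R^{d_i}$ satisfy $|f_i|^2,|g_i|^2\le\theta_i$. We choose versions of $T_if_i$ and $T'_ig_i$ that obey the same bound everywhere.

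**Lemma 11.** *Let $F\colon X\to\mathbb R^n$ and $F'\colon Y\to\mathbb R^n$ be bounded, let $R>0$, and suppose that*

$$\inf_S\Big(R\,D(S)-\int|F(x)-F'(y)|^2d\gamma_S\Big)>\omega.$$

*Then there are a test kernel $c$ and bounded functions $a,b$ with $\int a\,d\mu+\int b\,d\nu\ge\omega$ and*

$$R\,c(x,y)-|F(x)-F'(y)|^2\ge a(x)+b(y)\quad\text{for all }x,y.\tag{4}$$

*The oscillations of $a$ and $b$ are at most that of the left-hand side.*

*Proof.* Test kernels form a convex set. To form $\lambda c+(1-\lambda)\tilde c$, concatenate $\sqrt\lambda f_i$ with $\sqrt{1-\lambda}\tilde f_i$, and likewise for $g_i$. Moreover,

$$\int c\,d\gamma_S=\theta_0\int|\ell(x)-\ell'(y)|^2d\gamma_S+\sum_i\langle f_i,(T_iS-ST_i')g_i\rangle,$$

so $\sup_c\int c\,d\gamma_S=D(S)$.

Let $K$ denote the left-hand side of (4). It is a finite sum of products of a bounded function of $x$ and a bounded function of $y$. Hence $\int K\,d\gamma_S$ is continuous in $S$ for the weak operator topology. By the minimax theorem, some $c$ satisfies $\int K\,d\gamma\ge\omega$ for every coupling $\gamma$.

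Now $K$ is a continuous function of the bounded vectors $\xi(x)=(\ell,F,f_i,T_if_i)(x)$ and $\zeta(y)=(\ell',F',g_i,T_i'g_i)(y)$. By disintegration, every coupling of $\xi_*\mu$ and $\zeta_*\nu$ lifts to a coupling of $\mu$ and $\nu$. Apply Kantorovich duality on the closures of the images of $\xi$ and $\zeta$, and compose the potentials with $\xi$ and $\zeta$. ∎

### B.3 From certificates to networks

Write $\Delta u=u(x)-u(y)$. Let $\Omega(u,v)=(v,-u)$, which is orthogonal and skew-symmetric on $\mathbb R^{2d}$.

**Lemma 12.** *Let $F$ and $e\ge0$ be bounded functions on $X$, let $\alpha\ge0$, and let $k_i\colon X\to\mathbb R^{2d_i}$ satisfy $|k_i|\le\rho_i$. Suppose that, for all $x,y\in X$,*

$$|\Delta F|^2\le\alpha|\Delta\ell|^2+2\sum_i\langle\Delta k_i,\Delta\Omega T_ik_i\rangle+e(x)+e(y).\tag{5}$$

*For $s>0$ and $L\ge1$, put $\tau=1/(s^2L)$, $\kappa=\exp(2m^2/(s^4L))$, and $\rho^2=\sum_i\rho_i^2$. Then some skew MPNN with $L$ layers satisfies*

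$$\|B_{t,i}\|=\tau,\qquad\operatorname{Lip}(\varphi_0)^2\le\kappa^2\alpha,\qquad\sum_tr_{t,i}\le\kappa^2\rho_i^2,$$

$$\|h^{(L)}-F\|_2\le\kappa\Big(s\rho+\sqrt{L\textstyle\int e\,d\mu}\Big).$$

*Its hidden features consist of $m$ catalyst blocks, a signal block, and an output block. On the range of each $\varphi_t$, these are bounded by $\kappa s\rho_i$, $\kappa\sqrt\alpha$, and $\kappa\sup|F|$, respectively. The matrix $B_{t,i}$ acts only on catalyst block $i$, and the last layer returns only the output block.*

*Proof.* Let $Q$ be the product of the balls of radii $s\rho_1,\dots,s\rho_m$, $\sqrt\alpha$, and $\sup|F|$, and let $\Pi$ be the nearest-point projection onto $Q$. Let $B_i$ act as $\tau\Omega$ on block $i$ and as zero elsewhere. Put $P=I+\sum_iB_iT_i$ and $q=(1+4m^2\tau^2)^{-1/2}$. Then $P$ has norm at most $q^{-1}$ on $L^2$, and $q^{-L}\le\kappa$.

*The ideal trajectory.* For $0\le t\le L$, define the $Q$-valued function

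$$z_t=\Big(sk_1,\dots,sk_m,\ \sqrt{\alpha(1-t/L)}\,\ell,\ \sqrt{t/L}\,F\Big).$$

Since $\tau s^2=1/L$, expanding the square and using (5) gives

$$\begin{aligned}|\Delta Pz_{t-1}|^2&\ge|\Delta z_{t-1}|^2+\frac2L\sum_i\langle\Delta k_i,\Delta\Omega T_ik_i\rangle\\&\ge|\Delta z_{t-1}|^2+\frac{|\Delta F|^2-\alpha|\Delta\ell|^2-e(x)-e(y)}L\\&=|\Delta z_t|^2-\frac{e(x)+e(y)}L.\end{aligned}$$

*The update functions.* Let $(\mathbf u_x)_{x\in X}$ be the standard basis of $\ell^2(X)$. By the last inequality, the assignment

$$\big(Pz_{t-1}(x),\ \sqrt{e(x)/L}\,\mathbf u_x\big)\longmapsto z_t(x)$$

is well defined and 1-Lipschitz. Let $\hat\Phi_t$ be a Kirszbraun extension, and put $\Phi_t(y)=\Pi\hat\Phi_t(y,0)$. Then $\Phi_t$ is 1-Lipschitz, takes values in $Q$, and satisfies

$$|\Phi_t(Pz_{t-1}(x))-z_t(x)|\le\sqrt{e(x)/L}.$$

*Omitting the catalyst.* Let $\Phi_0(\xi)=\Pi(0,\dots,0,\sqrt\alpha\,\xi,0)$. Put $w_0=\Phi_0(\ell)$ and $w_t=\Phi_t(Pw_{t-1})$. Then $\|w_0-z_0\|_2\le s\rho$ and

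$$\|w_t-z_t\|_2\le q^{-1}\|w_{t-1}-z_{t-1}\|_2+\sqrt{\textstyle\frac1L\int e\,d\mu}.$$

Hence $\|w_L-z_L\|_2\le\kappa\big(s\rho+\sqrt{L\int e\,d\mu}\big)$. The output block of $z_L$ is $F$.

*Normalization.* Set $B_{t,i}=B_i$, $\varphi_0=q^{-L}\Phi_0$, and $\varphi_t(y)=q^{t-L}\Phi_t(q^{L-t+1}y)$ for $t\geq1$. Then $\operatorname{Lip}(\varphi_t)\le q$, so this is a skew MPNN. Its features are $h^{(t)}=q^{t-L}w_t$. The range of each $\varphi_t$ lies in $\kappa Q$, so

$$r_{t,i}\le\tau(\kappa s\rho_i)^2=\kappa^2\rho_i^2/L.$$

Finally, compose $\varphi_L$ with the projection onto the output block. ∎

### B.4 The cost of a target

*Proof of Theorem 4.* Each $E_S$ is continuous on $L^2$. By Lemma 2, the limit in the theorem is therefore at least $\operatorname{sens}(F)$.

Conversely, let $\operatorname{sens}(F)\le R$ with $0<R<\infty$, and let $\eta>0$. Apply Lemma 11 with $H=G$, $F'=F$, and $\omega=-\eta$. Define

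$$\alpha=R\theta_0,\qquad k_i=\tfrac{\sqrt R}2(f_i,g_i),\qquad e(x)=\tfrac12\big(R\,c(x,x)-a(x)-b(x)\big).$$

By (4) with $x=y$, we have $e\ge0$. Self-adjointness gives $\int c(x,x)\,d\mu=0$, so $\int e\,d\mu\le\eta/2$. Expanding the definitions,

$$\begin{aligned}\tfrac R2\big(c(x,y)+c(y,x)-c(x,x)-c(y,y)\big)&=\alpha|\Delta\ell|^2+\tfrac R2\sum_i\big(\langle\Delta f_i,\Delta T_ig_i\rangle-\langle\Delta g_i,\Delta T_if_i\rangle\big)\\&=\alpha|\Delta\ell|^2+2\sum_i\langle\Delta k_i,\Delta\Omega T_ik_i\rangle .\end{aligned}$$

By (4) at $(x,y)$ and at $(y,x)$, the left-hand side is at least $|\Delta F|^2-e(x)-e(y)$. Thus (5) holds with $\rho_i^2=R\theta_i/2$. Note that $\alpha+2\rho^2=R$.

Given $s$ and $L$, choose $\eta$ so small that $s\sqrt{R/2}+\sqrt{L\eta/2}\le s\sqrt R$. Lemma 12 yields a network with

$$\beta=m/(s^2L),\qquad\operatorname{cost}\le\kappa^2R,\qquad\|h^{(L)}-F\|_2\le\kappa s\sqrt R .$$

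Letting $L\to\infty$, then $s\to0$, and then $R\downarrow\operatorname{sens}(F)$ proves the identity. For the rate, take $s=(2m^2/L)^{1/4}$, so that $\kappa=\exp(1)$. ∎

### B.5 Equality of distances

Let $Z=X\sqcup Y$ carry the measure $(\mu+\nu)/2$, the aggregator $T_1=T\oplus T'$, and the virtual node $T_2=J$, which averages over $X$ and over $Y$ separately. Running a network on $Z$ is the same as running it on $G$ and on $H$.

A Markov operator $S\colon L^2(Y)\to L^2(X)$ gives the Markov operator $\tilde S(u,v)=(Sv,S^*u)$ on $Z$. It commutes with $J$, and $D(\tilde S)\le D(S)$. By Jensen's inequality,

$$|h_G-h_H|^2\le\int|h^{(L)}(x)-h^{(L)}(y)|^2d\gamma_S=E_{\tilde S}(h^{(L)}).\tag{6}$$

*Proof of Theorem 5.* For the upper bound, apply (3) to $\tilde S$, for which $D_2=0$. Then use (6) and take the infimum over $S$.

For the lower bound, assume $\delta>0$ and let $0<\delta'<\delta$. Apply Lemma 11 with $F=0$, $F'=0$, $R=1$, and $\omega=\delta'$, and write $f=f_1$ and $g=g_1$. The kernel $c$ takes values in $[-2\theta_1,2\theta_1+4\theta_0]$, an interval of length four. After centering $a$ and $b$, we obtain

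$$c(x,y)\ge\delta'+a(x)+b(y),\qquad\int a\,d\mu=\int b\,d\nu=0,\qquad|a|,|b|\le4 .$$

We cancel $a$ and $b$ with the virtual node. Let $f_2=(2,a/2)$ and $g_2=(-b/2,2)$. Then $Jf_2=(2,0)$ and $Jg_2=(0,2)$, so

$$\langle Jf_2(x),g_2(y)\rangle-\langle f_2(x),Jg_2(y)\rangle=-a(x)-b(y).$$

For $i=1,2$, let $k_i=(f_i,0)/\sqrt2$ on $X$ and $k_i=(0,g_i)/\sqrt2$ on $Y$. We may take $\rho_1^2=\theta_1/2$ and $\rho_2^2=4$. For two points on the same side, $\langle\Delta k_i,\Delta\Omega T_ik_i\rangle=0$. For $x\in X$ and $y\in Y$,

$$2\langle\Delta k_1,\Delta\Omega T_1k_1\rangle=\langle Tf(x),g(y)\rangle-\langle f(x),T'g(y)\rangle,$$

and the analogous identity holds for $k_2$ and $J$. Hence

$$\theta_0|\Delta\ell|^2+2\sum_{i=1}^2\langle\Delta k_i,\Delta\Omega T_ik_i\rangle=c(x,y)-a(x)-b(y)\ge\delta' .$$

Thus (5) holds on $Z$ with $\alpha=\theta_0$, $e=0$, and the target $F$ that equals $-\sqrt{\delta'}/2$ on $X$ and $\sqrt{\delta'}/2$ on $Y$. Since $\rho^2\le4.5$, Lemma 12 yields a network with

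$$\operatorname{cost}\le\kappa^2(\theta_0+\theta_1)=\kappa^2,\qquad|h_G-h_H|\ge\sqrt{\delta'}-2\|h^{(L)}-F\|_2\ge\sqrt{\delta'}-4.25\,\kappa s.\tag{7}$$

Rescale it by $1/\kappa$. As $L\to\infty$, the step size tends to zero and $\kappa\to1$. Then let $s\to0$ and $\delta'\to\delta$. ∎

*Proof of Theorem 6.* **Lower bounds.** Consider a separating network and any $S$, and put $D=D(S)$. Apply (3) to $\tilde S$. We have $E_0=0$ and $r_{t,1}\le\beta_t\le1$, so

$$E_t\le\frac{(1+2\beta_t^2)E_{t-1}+10D\beta_t}{1+4\beta_t^2}.$$

This gives $E_L\le10D\sum_t\beta_t$. Moreover, if $E_{t-1}\le M$ with $M>0$, then

$$E_t\le M+\frac{10D\beta_t-2M\beta_t^2}{1+4\beta_t^2}\le M+\frac{(10D)^2}{8M}.$$

Taking $M=10D\sqrt t$ shows by induction that $E_t\le10D\sqrt{t+1}$. By (6), $E_L\ge1$, which also forces $L\ge1$. Both lower bounds follow as $D\to\delta$.

**The separating network.** Use the network from (7) with

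$$\delta'=0.9\,\delta,\qquad s=\sqrt{\delta'}/20,\qquad L=\lceil90/s^4\rceil .$$

Then $\kappa\le1.1$, the step size is less than one, and the gap exceeds $0.7\sqrt{\delta'}$. The catalyst and output blocks together have norm at most $1.1\sqrt{4.5s^2+\delta'/4}<0.6\sqrt{\delta'}$.

Rescale by $1/(0.6\sqrt{\delta'})$, and call the result $N$. These blocks now lie jointly in the unit ball, and the gap exceeds one. The signal block is bounded by $2/\sqrt\delta$, the cost is at most $4/\delta$, and the total weight is $2\tau L=800/\delta'\le900/\delta$. Without signals there is no signal block, which proves (a).

**Removing the virtual node.** Let $\bar h_t$ be the mean of the features of $N$ on $G$ after layer $t$. Define $N'$ by the same $\varphi_0$ and the layers

$$h\longmapsto\varphi_t\big(h+B_{t,1}Th+B_{t,2}\bar h_{t-1}\big).$$

The last summand is a constant bias, so $N'$ is a skew MPNN without a virtual node. It has the same cost as $N$, and it computes the same features on $G$.

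Consider $N'$ together with the networks obtained by stopping it after a layer $t<L$ and returning catalyst block 2. All of them satisfy the bounds on depth, cost, and features in (b). Let $\Gamma$ be their largest gap.

Let $h^{(t)}$ and $h'^{(t)}$ be the features of $N$ and $N'$ on $H$. The layers of $N$ are non-expansive, so

$$\begin{aligned}\|h^{(t)}-h'^{(t)}\|_2&\le\|h^{(t-1)}-h'^{(t-1)}\|_2+\big|B_{t,2}(\bar h_{t-1}-Jh'^{(t-1)})\big|\\&\le\|h^{(t-1)}-h'^{(t-1)}\|_2+\tau\Gamma .\end{aligned}$$

Hence the gap of $N$ is at most $(1+\tau L)\Gamma$. Since $\tau L\le445/\delta$ and $\delta\le4$, we get $\Gamma\ge\delta/450$. ∎

*Proof of Proposition 7.* Let $G$ be the path on $2n$ vertices. Let $H$ be the disjoint union of a path and a cycle, each on $n$ vertices. The aggregators are the adjacency matrices divided by $2n$.

Put $f(j)=\sin\frac{\pi j}{2n+1}$ on $G$. Put $g(j)=\sin\frac{\pi j}{n+1}$ on the path of $H$ and $g=0$ on the cycle. These are nonnegative eigenfunctions with eigenvalues $\lambda=\frac1n\cos\frac\pi{2n+1}$ and $\lambda'=\frac1n\cos\frac\pi{n+1}$. For every Markov operator $S$,

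$$\langle f,(TS-ST')g\rangle=(\lambda-\lambda')\langle f,Sg\rangle\ge(\lambda-\lambda')\cdot\min f\cdot\int g\,d\nu .$$

The three factors have orders $n^{-3}$, $n^{-1}$, and $1$. This proves the bound on $\delta$.

Let $k=n/2$. Match the $n$ vertices of $G$ at distance less than $k$ from an endpoint with the path of $H$, preserving the distance to the nearest endpoint. Match the other vertices with the cycle. Matched vertices have isomorphic computation trees of depth $k$. If $L\le k$, the gap is therefore zero.

Let $L>k$. Every vertex has at most two neighbors. By induction on $j\le k$, vertices $u,v$ with isomorphic computation trees of depth $j$ satisfy

$$\big|h^{(L-k+j)}(u)-h^{(L-k+j)}(v)\big|\le2\|h^{(L-k)}\|_\infty\,n^{-j}\prod_{t=L-k+1}^{L-k+j}\operatorname{Lip}(\varphi_t).$$

By definition, $C\ge\operatorname{Lip}(\psi)\|h^{(L-k)}\|_\infty\prod_{t>L-k}\operatorname{Lip}(\varphi_t)$. Taking $j=k$ bounds the gap by $2Cn^{-k}$. ∎

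### B.6 Tree homomorphism densities

**Lemma 13.** *For all $L$, $\Lambda$, and $\varepsilon>0$, there are tree functions $u_1,\dots,u_N$ and a constant $K$ with the following property. For every $(L,\Lambda)$-MPNN, there are vectors $v_j$ with $|v_j|\le K$ such that its final features are within $\varepsilon$ of $\sum_ju_jv_j$ in $L^\infty$, on every operator graph.*

*Proof.* Let $\Psi\colon[-1,1]^M\to\mathbb R^d$ be $\Lambda'$-Lipschitz and bounded by $\Lambda$. Its Bernstein polynomial of degree $n$ in each variable is $\xi\mapsto\mathbb E\Psi(\bar\xi)$. Here $\bar\xi$ is the average of $n$ independent sign vectors, each with independent coordinates and mean $\xi$. This polynomial is within $\Lambda'\sqrt{M/n}$ of $\Psi$, and its coefficients are bounded in terms of $M$, $n$, and $\Lambda$. Neither bound depends on $d$.

It suffices to treat networks with exactly $L$ layers, by induction on $L$. For $L=0$, apply the above to $\varphi_0$. For $L>0$, approximate $h^{(L-1)}$ by $\sum_ju_jv_j$ within $\varepsilon/(4\Lambda)$. Then $\sum_j(Tu_j)v_j$ approximates $Th^{(L-1)}$ equally well. Hence $h^{(L)}$ is within $\varepsilon/2$ of $\Psi(u_1,\dots,u_N,Tu_1,\dots,Tu_N)$, where

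$$\Psi(\xi,\zeta)=\varphi_L\Big(\sum_j\xi_jv_j,\ \sum_j\zeta_jv_j\Big).$$

This map is $\Lambda K\sqrt N$-Lipschitz. Approximate it within $\varepsilon/2$ by its Bernstein polynomial, and note that monomials in tree functions are tree functions. ∎

*Proof of Theorem 8.* Statement 1 implies statement 2 by (6) and Proposition 3(a), applied to $Z$. Statement 2 implies statement 3 because every tree function is computed by an MPNN, using multiplication clipped to $[-1,1]$.

Suppose that statement 1 fails, so that $\delta(G_n,H_n)\ge\varepsilon>0$ for infinitely many $n$. For these $n$, Theorem 6(b) provides $(L,\Lambda)$-MPNNs with gap at least $\varepsilon/450$, where $L$ and $\Lambda$ depend only on $\varepsilon$. Lemma 13 with accuracy $\varepsilon/1800$ gives

$$K\sum_{j=1}^N|t(u_j,G_n)-t(u_j,H_n)|\ge\varepsilon/900,$$

where $K$ and the $u_j$ do not depend on $n$. So statement 3 fails. ∎

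*Proof of Corollary 9.* There are countably many tree functions. Hence every sequence of graphs has a subsequence along which all tree densities converge. By Theorem 8, the distance between consecutive terms of this subsequence tends to zero. So there is no infinite family of graphs with pairwise distances greater than $\varepsilon$. Choose a maximal such family, and let $n$ be the largest order of a member. ∎
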